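# How Much Can Partitioning Help Parallel Block Minimization? Tight Bounds for Gaussian and Matérn Kernels in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel block minimization (PBM) trains a kernel machine through a block-diagonal model of the kernel matrix, and it uses k-means to choose the blocks. In this paper, we determine how much the best balanced partition can gain. We consider $n$ samples from a density bounded above and below on a cube of fixed dimension $d\ge2$, a fixed kernel, and a bounded penalty parameter $C$ with $nC\to\infty$. The regularized kernel matrix then has condition number of order $nC$.

For a fixed number of workers and the Gaussian kernel, the best balanced partition lowers this only to order $nC\log\log(nC)/\log(nC)$. For the Matérn kernel of smoothness $\nu$, it lowers it to order $(nC)^{1-1/(2\nu+d)}$. Every Voronoi partition achieves these orders, so no balanced partition improves on k-means by more than a constant factor.

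The same orders give the number of PBM rounds needed to reach a small constant relative error for the hinge-loss SVM, with worst-case labels and exact line search over $[0,1]$. We also find the trade-off between conditioning and the rank of a correction added to the model. For Matérn kernels, partitioning removes exactly one dimension from this trade-off. For the Gaussian kernel, it leaves the leading exponent unchanged.

## 1 Introduction

Kernel machines are expensive to train because their Hessians are large and dense. Hsieh, Si and Dhillon [1] distribute the work by splitting the dual variables among $k$ workers. In each round of their method, PBM, the workers minimize over their own blocks, and a line search combines the results.

Their convergence theorem allows any partition, and its rate contains no geometric information about the blocks. Their experiments, however, show that k-means blocks are much better than random ones. They motivate k-means by the Frobenius error of the block-diagonal model. This leaves open how much clustering can gain, and whether another partition could gain far more.

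In this paper, we answer both questions for data with a density bounded above and below on a cube of fixed dimension. Put $\lambda=1/(nC)$ and define the *resolution*

$$h=\frac{\log\log(1/\lambda)}{\log(1/\lambda)}\quad\text{(Gaussian)},\qquad h=\lambda^{1/(2\nu+d)}\quad\text{(Matérn)}.$$

Under the assumptions of Section 3, our contributions are as follows.

1. **The best partition.** For $2\le k\le h^{-d}$, the smallest condition number obtainable from $k$ balanced blocks has order $nC\,k^{1/d}h$. The gain is therefore the ratio of the block diameter $k^{-1/d}$ to the resolution. The lower bound covers every balanced partition, however irregular, and every block-diagonal model. It gives tight worst-case round bounds for PBM with exact solves on kernel ridge regression.
2. **Low-rank corrections.** For Matérn kernels and fixed $k$, a correction of rank $\Theta(h^{1-d})$ is necessary and sufficient for a bounded condition number. For the Gaussian kernel, balanced blocks give the same leading exponent as a multiple of the identity.
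3. **Kernel SVM.** For fixed $k$, every balanced partition admits labels on which PBM, started at zero with steps at most one, needs $\Omega(nCh)$ rounds to reach a constant relative error. This holds for all local solvers that do not increase the objective. Voronoi partitions match the bound for all labels.

Section 2 reviews earlier work, and Section 3 fixes the setting. Section 4 constructs slow directions for an arbitrary partition. Section 5 states and proves the three theorems, and Section 6 concludes.

## 2 Related Work

**Distributed block methods.** The analyses in [1–4] give upper bounds for a given partition. For ridge regression with equal blocks, the general guarantee of [3] is $O((nC+k)\log(1/\epsilon))$ rounds. Sharper guarantees involve spectral quantities that depend on the partition and are not minimized over partitions.

**Lower bounds.** Arjevani and Shamir [5] prove communication lower bounds with adversarially distributed data. The closest result valid for every equal-sized partition is due to Tu et al. [6]. They use matrices $aI+b\mathbf 1\mathbf 1^T$ to separate fixed blocks from resampled ones. Mendler-Dünner and Lucchi [7] use the same family for parallel updates. By symmetry, all such partitions of these matrices are equivalent, so these examples cannot measure the benefit of clustering.

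**Block preconditioners.** On a given partition, the diagonal blocks are an optimal block-diagonal preconditioner when $k=2$ [8], and are within a factor $k$ of optimal in general [9]. Ratios of subdomain size to mesh size are classical in domain decomposition with regular subdomains [10]. For first-kind Laplace integral equations, Chen and Biros [11] observe numerically that the slow modes of block Jacobi are dipoles along the interfaces. Our slow directions have this form. They also discuss the familiar growth of interaction ranks with surface area. Block and low-rank kernel preconditioners are studied in [12, 13].

**What is new.** To our knowledge, the optimum over partitions was not known for Gaussian or Matérn matrices. An arbitrary partition of a sample has no geometric interface. We locate a substitute by an isoperimetric argument and prove that it is at least as costly as a flat one. For the SVM, we then encode the resulting slow direction in binary labels. Standard tools are credited where they are used.

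## 3 Problem Setup

Let $x_1,\dots,x_n$ be independent samples from a density on $\Omega=[-1,1]^d$, $d\ge2$, that lies between two positive constants. The kernel is either $e^{-\gamma|x-x'|^2}$ or a Matérn kernel of smoothness $\nu>0$ with unit diagonal. Write $K$ for its matrix, $\mathcal H$ for its RKHS on $\mathbb R^d$, and $\Phi$ for its feature map. We study

$$\text{ridge:}\quad f(\alpha)=\tfrac12\alpha^TA\alpha-y^T\alpha,\qquad A=K+I/C,$$

$$\text{SVM:}\quad f(\alpha)=\tfrac12\alpha^TQ\alpha-\mathbf 1^T\alpha,\qquad 0\le\alpha\le C,\quad Q_{ij}=y_iy_jK_{ij}.$$

For a partition $S_1,\dots,S_k$, a bar denotes the block-diagonal part of a matrix. PBM starts at $\alpha_0=0$. Worker $r$ computes a feasible update $\mathbf d_r$ supported on $S_r$. Then $\alpha_{t+1}=\alpha_t+\beta_t\mathbf d$, where $\mathbf d=\sum_r\mathbf d_r$ and the step $\beta_t\ge0$ preserves feasibility.

**Definition 1.** Fix $b\in(0,1/3]$.

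- A partition is *balanced* if every block has at most $n\min\{1-b,\,1/(bk)\}$ points.
- It is *round* if $S_r=\{i:x_i\in V_r\}$ for convex sets $V_r\subset\Omega$ of diameter at most $k^{-1/d}/b$, and every ball of radius $k^{-1/d}$ meets at most $1/b$ of these sets.

For fixed $k$ and small $b$, every Voronoi partition is round. This includes any output of k-means. For small $b$ and all $2\le k\le h^{-d}$, cutting $\Omega$ into $k$ boxes with sides of order $k^{-1/d}$ gives a partition with both properties.

**Definition 2.** For $0\le m<n$, let $\kappa_m$ be the infimum of $\operatorname{cond}(M^{-1}A)$ over positive definite $M=D+Z$. Here $D$ and $Z$ are symmetric, $D$ is block-diagonal, $\operatorname{rank}Z\le m$, and $\operatorname{cond}$ is the ratio of the extreme eigenvalues.

**Conventions.** We let $n\to\infty$ with $C\le C_0$ and $nC\to\infty$. Then $\operatorname{cond}(A)\asymp nC$. Implied constants depend only on $d$, the kernel, the density bounds, $C_0$ and $b$, unless stated otherwise. The letters $c$ and $L$ denote small and large constants. All results hold simultaneously for all partitions, on an event that depends only on the inputs and has probability tending to one.

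Let $\mu$ be the empirical measure. We identify functions with their sample values and multiply vectors entrywise. Set $\langle u,v\rangle=\frac1n\sum_i u_iv_i$, and let $\|\cdot\|$ and $\|\cdot\|_1$ be the norms of $L^2(\mu)$ and $L^1(\mu)$. For a matrix $M$, put $\|u\|_M^2=u^TMu/n^2$. Then

$$\|u\|_K=\sup_{\|g\|_{\mathcal H}\le1}\langle u,g\rangle,\qquad \|u\|_A^2=\|u\|_K^2+\lambda\|u\|^2.$$

**Sampling facts.** The relative and uniform VC inequalities [14] give the following with probability tending to one.

- **(S1)** Every axis-parallel box $q\subset\Omega$ of volume at least $(\log n)^2/n$ has $\mu(q)\asymp\operatorname{vol}(q)$.
- **(S2)** The measure $\mu$ is uniformly within $o(1)$ of the sampling law on sublevel sets of $|p|$, for polynomials $p$ of degree at most $\log n$.

Fact (S1) applies to cubes of side $\gtrsim h$. Summing over such cubes gives, for fixed $M>d$ and all $x$ and $\rho\ge0$,

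$$\frac1n\sum_{j:\,|x_j-x|\ge\rho}h^{-d}(1+|x_j-x|/h)^{-M}\lesssim(1+\rho/h)^{d-M}.\tag{1}$$

**Kernel facts.** Put $g_0(x)=e^{-\gamma|x|^2}\in\mathcal H$, taking $\gamma=1$ in the Matérn case. For Matérn kernels, $\mathcal H=H^s(\mathbb R^d)$ with equivalent norms, where $s=\nu+d/2>1$ [15]. This space is an algebra, and $\lambda=h^{2s}$.

Let $\mathcal P_N$ be the polynomials of total degree at most $N$. The Gaussian kernel has two properties that we need.

- **(G1)** Each $g\in\mathcal H$ has a $p\in\mathcal P_N$ with $\sup_\Omega|g-p|^2\le e^{O(N)}N^{-N}\|g\|_{\mathcal H}^2$.
- **(G2)** Each $p\in\mathcal P_N$ has $\|g_0p\|_{\mathcal H}^2\le e^{O(N)}N^N\sup_\Omega|p|^2$.

The first is Taylor's theorem, since unit directional derivatives of order $j$ are at most $\sqrt{(4\gamma)^jj!}\,\|g\|_{\mathcal H}$. For the second, the functions $\sqrt{(2\gamma)^{|\iota|}/\iota!}\,x^\iota g_0$ are orthonormal [16], and Chebyshev expansion bounds the coefficients of $p$ by $e^{O(N)}\sup_\Omega|p|$. If $N=\tau/h+O(1)$ for fixed $\tau>0$, then $N^N=\lambda^{-\tau+o(1)}$ and $e^{O(N)}=\lambda^{o(1)}$.

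## 4 Proposed Construction

Throughout, $\chi\in\{\pm1\}^n$ is constant on each block. We seek vectors $u$ whose contributions to the predictor nearly cancel, while those of $\chi u$ do not.

### 4.1 Changing signs between blocks

Let $\theta_1\ge\dots\ge\theta_n$ be the eigenvalues of $A^{-1}\bar A$. Testing on a single block shows $\theta_1\ge1$. The next lemma adapts the classical sign-change argument for block scaling (compare [8]) to low-rank corrections.

**Lemma 1.**

(a) If $\|\chi u\|_A^2\ge\Theta\|u\|_A^2$ on a subspace of dimension greater than $m$, then $\kappa_m\ge\Theta$.

(b) We have $\operatorname{cond}(\bar A^{-1}A)\le k\theta_1$ and $\kappa_m\le k\theta_{m+1}$.

*Proof.* (a) Scale $M=D+Z$ so that $M\preceq A\preceq\kappa M$. Write $Z=Z_+-Z_-$ with positive and negative parts. The equations $Z_+(\chi u)=0$ and $Z_-u=0$ impose at most $m$ conditions, so the subspace contains a nonzero solution. For this solution,

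$$(\chi u)^TA(\chi u)\le\kappa(\chi u)^TD(\chi u)=\kappa u^TDu\le\kappa u^TAu.$$

(b) Cauchy–Schwarz gives $A\preceq k\bar A$, so $\theta_n\ge1/k$. Lowering the top $m$ eigenvalues of $A^{-1/2}\bar AA^{-1/2}$ to $\theta_{m+1}$ changes $\bar A$ by a matrix of rank at most $m$. ∎

### 4.2 Smoothing at the resolution of the kernel

Fix a cube $\Omega'$ in the interior of $\Omega$ with $\mu(\Omega\setminus\Omega')\le b/2$. The next lemma is proved in the appendix.

**Lemma 2.** The following hold for every fixed $M>0$, with constants that may depend on $M$.

(a) There is an operator $\Pi v(x)=\frac1n\sum_jP_j(x)v_j$, defined for $x\in\Omega'$, such that

$$|P_j(x)|+h|\nabla P_j(x)|\lesssim h^{-d}(1+|x-x_j|/h)^{-M},$$

$$\|1_{\Omega'}(g-\Pi g)\|^2\lesssim\lambda\|g\|_{\mathcal H}^2\qquad(g\in\mathcal H).$$

(b) For the Gaussian kernel, each bounded measurable $F$ on $[-2,2]^d$ has an approximant $JF\in\mathcal H$ with $\|JF\|_{\mathcal H}^2\le\lambda^{-1/2}\sup|F|^2$. For $x\in\Omega$,

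$$|JF(x)-F(x)|\lesssim\sup_{x'\in[-2,2]^d}\frac{|(F/g_0)(x')-(F/g_0)(x)|}{(1+|x-x'|/h)^M}.$$

For $z$ supported in $\Omega'$, define $Rz\in\mathbb R^n$ by $\langle Rz,v\rangle=\langle z,v-\Pi v\rangle$ for all $v$. By (1), the absolute row and column sums of $\Pi$ are bounded. Hence $R$ is bounded in $L^1(\mu)$, $L^2(\mu)$ and $L^\infty(\mu)$. Lemma 2(a) also gives $\|Rz\|_K^2\lesssim\lambda\|z\|^2$. Therefore

$$\|Rz\|_A^2\lesssim\lambda\|z\|^2.\tag{2}$$

### 4.3 Finding an interface

Call a cube $q\subset\Omega'$ *$\delta$-mixed* if each sign of $\chi$ has mass at least $\delta\operatorname{vol}(q)$ in $q$. We say *mixed* when $\delta$ is a positive constant.

Every balanced partition has a $\chi$ for which both signs have mass at least $b$. Indeed, give the sign $+$ to one block of mass at least $b$, if there is one. Otherwise add blocks until their mass first reaches $b$. We call this $\chi$ the *basic signing*. It makes $\Omega'$ mixed.

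**Lemma 3.** Let $q$ be a mixed cube of side $\ell\ge h$.

(a) If $h\lesssim\ell'\le\ell$, then $q$ contains $\gtrsim(\ell/\ell')^{d-1}$ disjoint mixed cubes of a common side in $[\ell'/2,\ell']$.

(b) The cube $q$ contains a set $B$ of samples on which $1-\chi\,\Pi\chi\ge1/2$. It has mass $\mu(B)\asymp h\ell^{d-1}$ and is covered by $O((\ell/h)^{d-1})$ cubes of side $h$.

*Proof.* (a) Split $q$ into $N^d$ equal cells, where $N=\lceil2\ell/\ell'\rceil$. Call a cell heavy for a sign if that sign has mass at least $c$ times the cell's volume. For small $c$, (S1) shows that every cell is heavy for some sign. Since $q$ is mixed, each sign also has $\gtrsim N^d$ heavy cells.

We count canonical paths, as in [17]. Join every positive-heavy cell to every negative-heavy cell by a grid path that corrects the coordinates in order. The last positive-heavy cell on a path equals or adjoins a negative-heavy cell. There are $\gtrsim N^{2d}$ paths, and each cell lies on at most $dN^{d+1}$ of them. So there are $\gtrsim N^{d-1}$ such cells.

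Each of them lies in a mixed cube made of $2^d$ cells. These cubes overlap boundedly many others, so a constant fraction can be chosen disjoint.

(b) By Lemma 2(a) and (1), the function $\Pi\chi$ is $O(1/h)$-Lipschitz. Apply (a) with $\ell'=ch$, so that $\Pi\chi$ varies by at most $1/2$ on each small cube. Keep $\asymp(\ell/h)^{d-1}$ of these cubes. From each, put the positive samples in $B$ if $\Pi\chi\le0$ at the center, and the negative samples otherwise. ∎

Let $B\subset\Omega'$ be any set of samples on which $1-\chi\Pi\chi\ge1/2$, and put $u_B=R(\chi1_B)$. Since $g_0$ is Lipschitz, $\Pi(\chi g_0)=g_0\Pi\chi+O(h)$. Thus

$$\langle u_B,\chi g_0\rangle=\langle1_B,\ g_0(1-\chi\Pi\chi)+O(h)\rangle\gtrsim\mu(B),\qquad \|u_B\|_A^2\lesssim\lambda\mu(B).\tag{3}$$

## 5 Convergence Analysis

The upper bounds use the norm defined by

$$\mathcal N(v)^2=\inf_{g\in\mathcal H}\big(\|v-g\|^2+\lambda\|g\|_{\mathcal H}^2\big).$$

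Writing $v=(v-g)+g$ and applying Cauchy–Schwarz gives

$$\langle u,v\rangle\le\lambda^{-1/2}\|u\|_A\,\mathcal N(v).\tag{4}$$

We also use a standard covering fact. Inside a cube of side $\ell$, the boundary of a convex set meets $O((\ell/\rho)^{d-1})$ cells of a grid of side $\rho\le\ell$.

### 5.1 The best partition

**Theorem 1.** Let $\Lambda=nC\min\{1,k^{1/d}h\}$.

(a) Every balanced partition satisfies $\operatorname{cond}(\bar A^{-1}A)\ge\kappa_0\gtrsim\Lambda$.

(b) If $k\le h^{-d}$, every round partition satisfies $\operatorname{cond}(\bar A^{-1}A)\le k\theta_1\lesssim\Lambda$.

*Proof.* (a) By (3), $\|\chi u_B\|_K\gtrsim\mu(B)$. Lemma 1 then gives $\kappa_0\gtrsim\mu(B)/\lambda$, so it suffices to find a large $B$.

Let $\ell=L\max\{k^{-1/d},h\}$. If $\ell$ exceeds the side of $\Omega'$, then $k$ is bounded. In that case the basic signing and Lemma 3(b) give $\mu(B)\asymp h$, which suffices.

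Otherwise, tile $\Omega'$ by cubes of side in $[\ell,2\ell]$. For large $L$, no block holds more than half the samples of any tile. Give the blocks independent uniform signs. On each tile, the squared mean of $\chi$ has expectation at most $1/2$. It is therefore at most $3/4$ with probability at least $1/3$, and then the tile is mixed.

Fix signs that make a third of the tiles mixed. The union of the sets from Lemma 3(b) has $\mu(B)\gtrsim\ell^{-d}h\ell^{d-1}=h/\ell$, as required.

(b) Put $\ell=k^{-1/d}\ge h$. We first show that, for any $g_1,\dots,g_k\in\mathcal H$,

$$\mathcal N\Big(\sum_r1_{V_r}g_r\Big)^2\lesssim h\ell^{d-1}\sum_r\|g_r\|_{\mathcal H}^2.\tag{5}$$

For the Gaussian kernel, take $\tilde g_r=J(1_{V_r}g_r)$. Then

$$\lambda\Big\|\sum_r\tilde g_r\Big\|_{\mathcal H}^2\le k\lambda^{1/2}\sum_r\|g_r\|_{\mathcal H}^2.$$

This is within the bound (5), because $k$ and $1/h$ are at most polylogarithmic in $1/\lambda$.

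For the Matérn kernel, take $\tilde g_r=\phi_rg_r$, where $\phi_r$ is $1_{V_r}$ mollified at radius $h$. The derivatives of $\phi_r$ are supported within $h$ of $\partial V_r$. Hence $\|\phi_r\|_{H^j}^2\lesssim\ell^{d-1}h^{1-2j}$ for integers $j\ge1$, and by interpolation for $j=s$. The algebra property gives $\lambda\|\tilde g_r\|_{\mathcal H}^2\lesssim h\ell^{d-1}\|g_r\|_{\mathcal H}^2$. The supports have bounded overlap, so only boundedly many terms contribute at each pair of points in the Sobolev–Slobodeckij norm. Thus $\|\sum_r\tilde g_r\|_{\mathcal H}^2\lesssim\sum_r\|\tilde g_r\|_{\mathcal H}^2$.

In both cases, $|\tilde g_r-1_{V_r}g_r|\lesssim e_r\|g_r\|_{\mathcal H}$ on $\Omega$, where

$$e_r(x)=(1+\operatorname{dist}(x,\partial V_r)/h)^{-d-1}+h1_{V_r}(x).$$

For the Gaussian kernel this follows from Lemma 2(b), since $g_r/g_0$ has supremum and Lipschitz constant $O(\|g_r\|_{\mathcal H})$ on $\Omega$. Roundness gives $\sum_re_r\lesssim1$. The covering fact and (1) give $\|e_r\|_1\lesssim h\ell^{d-1}$. By Cauchy–Schwarz,

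$$\Big\|\sum_re_r\|g_r\|_{\mathcal H}\Big\|^2\lesssim\sum_r\|e_r\|_1\|g_r\|_{\mathcal H}^2,$$

which proves (5).

Given $u$, now take $g_r=\frac1n\sum_{i\in S_r}u_i\Phi(x_i)$. Then

$$\|u\|_{\bar K}^2=\sum_r\|g_r\|_{\mathcal H}^2=\Big\langle u,\sum_r1_{V_r}g_r\Big\rangle.$$

By (4) and (5), $\theta_1\lesssim1+h\ell^{d-1}/\lambda$. Since $h\ell^{d-1}\ge h^d\ge\lambda$, we obtain $k\theta_1\lesssim\Lambda$. ∎

**Corollary 1.** Consider ridge regression with exact local solves.

(a) With exact line search, each balanced partition has a target $y$ that requires $\Omega(\Lambda\log(1/\epsilon))$ rounds to reduce the objective gap by a factor $\epsilon\le1/2$. For round partitions with $k\le h^{-d}$, $O(\Lambda\log(1/\epsilon))$ rounds suffice for all $y$.

(b) For almost every $y$ there is a $c_y>0$, which may depend on the instance, with the following property. For all balanced partitions and all steps in $[0,1]$,

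$$f(\alpha_T)-f^*\ge c_y(1-1/\theta_1)^{2T},\qquad\text{where }\theta_1\gtrsim\Lambda/k.$$

*Proof.* Here PBM is steepest descent preconditioned by $\bar A$. Let $\kappa=\operatorname{cond}(\bar A^{-1}A)$. Exact line search multiplies the gap by at most $((\kappa-1)/(\kappa+1))^2$. Equality holds in every round for a suitable initial error in the span of two extreme eigenvectors [18]. Every initial error is realized by some $y$. This proves (a).

For (b), take $v$ with $\bar Av=\theta_1Av$ and $v^TAv=1$. Then

$$v^TA(\alpha^*-\alpha_T)=v^Ty\prod_{t<T}(1-\beta_t/\theta_1).$$

The gap is at least half the square of this quantity. There are finitely many partitions, so almost every $y$ has $v^Ty\ne0$ for all of them. ∎

Part (b) applies even when the partition is chosen after seeing $y$.

### 5.2 Adding a low-rank correction

Theorem 1 might be caused by a few directions that a small correction could remove. The next theorem counts these directions.

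**Theorem 2.**

(a) For the Matérn kernel, every balanced partition and every $0\le m<n$ satisfy

$$\kappa_m\gtrsim1+\big(h\,(m+1)^{1/(d-1)}\big)^{-(2\nu+d-1)}.$$

Every round partition satisfies the reverse inequality, with a constant that also depends on $k$.

(b) For the Gaussian kernel, fix $\tau\in(0,1)$ and put $m=\lfloor(\tau/h)^d/d!\rfloor$. Every balanced partition satisfies

$$\kappa_m=(nC)^{1-\tau+o(1)}.$$

This exponent is already attained with $D=I/C$.

The classical Matérn eigenvalue decay $j^{-2s/d}$ corresponds to the profile $1+(h(m+1)^{1/d})^{-(2\nu+d)}$ for a low-rank correction alone. Part (a) is the same expression with $d-1$ in place of $d$, at the same $h$.

*Proof of (a), lower bound.* Use the basic signing, and let $\ell=c(m+1)^{-1/(d-1)}$. If $\ell<Lh$, the claim follows from $\kappa_m\ge1$. Assume $\ell\ge Lh$.

Lemma 3(a) gives $\gtrsim\ell^{1-d}$ mixed cubes $q_i$ of side $\asymp\ell$. Keep a constant fraction whose concentric triples $3q_i$ are disjoint. For small $c$, more than $m$ remain. Take $B_i\subset q_i$ from Lemma 3(b), so that $\mu(B_i)\asymp w:=h\ell^{d-1}$. Let $\phi_i$ be rescaled copies of one smooth bump, equal to one on $2q_i$ and supported in $3q_i$.

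For a coefficient vector $\xi$, define

$$u=R\Big(\sum_i\xi_i\chi1_{B_i}\Big),\qquad g=\sum_i\xi_i\phi_i.$$

By (2), $\|u\|_A^2\lesssim\lambda w|\xi|^2$. Disjoint supports and interpolation between integer Sobolev orders give $\|g\|_{\mathcal H}^2\lesssim\ell^{d-2s}|\xi|^2$. Moreover,

$$\langle\chi u,g\rangle=\sum_i\xi_i^2\langle1_{B_i},1-\chi\Pi\chi\rangle-\sum_i\xi_i\big\langle\chi1_{B_i},\Pi(\chi(g-\xi_i))\big\rangle.$$

The first sum is $\gtrsim w|\xi|^2$. Since $g-\xi_i$ vanishes on $2q_i$, (1) with $M=2d+1$ gives, on $q_i$,

$$|\Pi(\chi(g-\xi_i))|\lesssim\frac h\ell\sum_j|\xi_j|\,(1+\operatorname{dist}(q_i,q_j)/\ell)^{-d-1}.$$

The weights in the last sum are symmetric and have bounded row sums. So the second sum above is $O(w|\xi|^2/L)$.

For large $L$, we get $\langle\chi u,g\rangle\gtrsim w|\xi|^2$. Hence $\xi\mapsto u$ is injective, and

$$\frac{\|\chi u\|_K^2}{\|u\|_A^2}\gtrsim\frac{w\ell^{2s-d}}{\lambda}=(\ell/h)^{2s-1}.$$

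Apply Lemma 1(a).

*Proof of (a), upper bound.* Take compactly supported orthonormal wavelets of class $C^{\lceil s\rceil+1}$. Index them by dyadic scales $\rho\le1$, with the scaling functions at scale one. If $g$ has coefficients $c_\iota$ at scales $\rho_\iota$, then $\|g\|_{\mathcal H}^2\asymp\sum_\iota c_\iota^2\rho_\iota^{-2s}$ [19].

Fix $V=V_r$ and $\ell\in[h,1]$. Call a wavelet *cut* if its closed support box meets $\partial V$. There are $O(\ell^{1-d})$ cut wavelets of scale greater than $\ell$, and none if $\ell=1$. We claim that, when their coefficients in $g$ vanish,

$$\mathcal N(1_Vg)^2\lesssim h\ell^{2s-1}\|g\|_{\mathcal H}^2.\tag{6}$$

Normalize $\|g\|_{\mathcal H}=1$. Multiplication by $1_V$ keeps or deletes each uncut wavelet. These wavelets therefore contribute $O(\sqrt\lambda)$ in total to $\mathcal N$.

Let $g^{(\rho)}$ be the cut part at scale $\rho\le\ell$. Its squared coefficients sum to $O(\rho^{2s})$. Its wavelets have bounded overlap and size $O(\rho^{-d/2})$.

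If $\rho<h$, each support has mass $O(h^d)$. Hence

$$\mathcal N(1_Vg^{(\rho)})^2\le\|g^{(\rho)}\|^2\lesssim h^d\rho^{2s-d}.$$

If $\rho\ge h$, approximate by $\phi g^{(\rho)}$, where $\phi$ is $1_V$ mollified at radius $h$. Within each support, the $h$-neighborhood of $\partial V$ has volume and mass $O(h\rho^{d-1})$. Thus

$$\|(1_V-\phi)g^{(\rho)}\|^2\lesssim h\rho^{2s-1}.$$

For integers $1\le j\le\lceil s\rceil$, the product rule gives

$$\|\phi g^{(\rho)}\|_{H^j}^2\lesssim\rho^{2s}\big(\rho^{-2j}+(h/\rho)h^{-2j}\big)\lesssim\rho^{2s-1}h^{1-2j}.$$

Interpolating to $j=s$ yields $\mathcal N(1_Vg^{(\rho)})^2\lesssim h\rho^{2s-1}$. The square roots of these bounds form two geometric series, whose sum proves (6).

Now require the stated coefficients of $g_r=\frac1n\sum_{i\in S_r}u_i\Phi(x_i)$ to vanish for every $r$. This imposes at most $Lk\ell^{1-d}$ linear conditions on $u$. Since $\|g_r\|_{\mathcal H}^2=\langle u,1_{V_r}g_r\rangle$, (4) and (6) give

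$$\|u\|_{\bar A}^2\lesssim k(\ell/h)^{2s-1}\|u\|_A^2.$$

Choose $\ell=1$ if $m\le Lk$, and $\ell=\max\{h,(Lk/m)^{1/(d-1)}\}$ otherwise. The min–max principle and Lemma 1(b) finish the proof.

*Proof of (b).* The space $\mathcal P_{\lfloor\tau/h\rfloor-d}$ has dimension at most $m$. On its orthogonal complement in $L^2(\mu)$, (G1) gives $\|u\|_K^2\le\lambda^{\tau-o(1)}\|u\|^2$. Adding the top $m$ spectral components of $K$ to $I/C$ therefore attains the upper bound.

For the lower bound, let $N=\lceil2/h\rceil$. The Brudnyi–Ganzburg inequality [20] states that, for $p\in\mathcal P_N$ and $E\subset\Omega$ of positive volume,

$$\sup_\Omega|p|\le\big(4d\operatorname{vol}(\Omega)/\operatorname{vol}(E)\big)^N\sup_E|p|.$$

By this and (S2), the set where $|p|<e^{-LN}\sup_\Omega|p|$ has mass at most $b/2$ when $L$ is large. Both sign classes of the basic signing have mass at least $b$. Restricting to each class in turn gives, for $p,p'\in\mathcal P_N$,

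$$\|\chi p-p'\|\ge e^{-O(N)}\max_\pm\sup_\Omega|p\pm p'|\ge\lambda^{o(1)}\sup_\Omega|p|.\tag{7}$$

Take $g\in g_0\mathcal P_{\lceil\tau/h\rceil}$, a space of dimension greater than $m$. Let $u$ be the component of $\chi g$ orthogonal to $\mathcal P_N$ in $L^2(\mu)$. This depends linearly on $g$.

Normalize $\sup_\Omega|g|=1$. By (G2), $\|g\|_{\mathcal H}^2\le\lambda^{-\tau-o(1)}$. By (G1), $g$ is uniformly within $\lambda^{1/2}$ of $\mathcal P_N$. So (7) gives $\|u\|\ge\lambda^{o(1)}$, and $g\mapsto u$ is injective.

Since $u\perp\mathcal P_N$, (G1) also gives $\|u\|_A^2\le2\lambda\|u\|^2$. Finally, $\langle\chi u,g\rangle=\|u\|^2$. Hence

$$\frac{\|\chi u\|_K^2}{\|u\|_A^2}\ge\frac{\|u\|^2}{2\lambda\|g\|_{\mathcal H}^2}\ge\lambda^{\tau-1+o(1)}.$$

Apply Lemma 1(a). ∎

### 5.3 Kernel SVM

A condition number alone does not give an SVM lower bound, since the constraints may exclude the slow directions. We construct labels that force every good solution to travel far in such a direction.

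We assume only that each local solver satisfies $f(\alpha+\mathbf d_r)\le f(\alpha)$. The sufficient decrease rule of [1], with $\sigma\in(0,1)$, is

$$f(\alpha+\beta\mathbf d)-f(\alpha)\le\sigma\beta\,\nabla f(\alpha)^T\mathbf d.\tag{8}$$

**Theorem 3.** There is a constant $\epsilon_0>0$ such that the following hold.

(a) Every balanced partition admits labels $y\in\{\pm1\}^n$ with this property. Any run that satisfies (8) and reaches $f(\alpha_T)-f^*\le\epsilon_0|f^*|$ has

$$\sum_{t<T}\beta_t\gtrsim\sigma\,nCh/k.$$

In particular, $T\gtrsim\sigma nCh/k$ if all steps are at most one.

(b) Let the partition be round, with $k\le h^{-d}$. Suppose each local solver achieves, in conditional expectation, at least a fraction $1-\eta$ of its optimal decrease. Suppose also that $f(\alpha_{t+1})\le f(\alpha_t+\mathbf d/k)$. Then, for all labels,

$$\mathbb E f(\alpha_T)-f^*\lesssim\frac{nC\,k^{1/d}h}{(1-\eta)T}\,|f^*|.$$

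Exact minimization over $\beta\in[0,1]$ meets both step conditions, with $\sigma=1/2$. For this rule and fixed $k$ and $\eta$, the best balanced partition therefore takes $\Theta(nCh)$ rounds on its worst labels.

*Proof of (a).* Write $\alpha=Ca$ with $a\in[0,1]^n$. Then $f(\alpha)=-nC\,\mathcal D(a)$, where

$$\mathcal D(a)=\langle a,1\rangle-\frac1{2\lambda}\|ya\|_K^2.$$

Let $\mathcal D^*$ be the maximum of $\mathcal D$.

**Step 1: a slow direction.** Use the basic signing, and take $B$ from Lemma 3(b) with $q=\Omega'$. Put $\psi=\chi g_0$, $u=c\,u_B$ and $W=\langle u,\psi\rangle$. By (3), we can fix $c$ small enough that

$$\max_i|u_i|\le1,\qquad \|u\|_1\lesssim h,\qquad W\asymp h,\qquad \|u\|_K^2\le\lambda W/100.$$

By (1), the part of $u$ farther than $Lh$ from $B$ has $L^1$ norm $O(h/L)$. For large $L$, this is at most $W/250$.

**Step 2: a comparison function.** For a large enough constant $L$, there is a $g\in\mathcal H$ with $\lambda\|g\|_{\mathcal H}^2\le W/100$ such that, on $\Omega$:

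- $-1/2\le g\le5/2$ everywhere;
- $g\le1/2$ within distance $Lh$ of $B$;
- $g>3/2$ at distance at least $3Lh$ from $B$.

For the Gaussian kernel, take $g=JF$ with $F=\min\{2,(\operatorname{dist}(\cdot,B)/(Lh)-1)_+\}$. The uniform error is $O(1/L+h)$, and $\lambda\|g\|_{\mathcal H}^2\le4\sqrt\lambda=o(h)$.

For the Matérn kernel, let $\phi$ be the indicator of the $2Lh$-neighborhood of $B$, mollified at radius $Lh$. Take $g=2(\zeta-\phi)$, where $\zeta$ is a fixed smooth bump equal to one on $\Omega$. The support of $\phi$ has volume $O(L^dh)$. Hence $\lambda\|g\|_{\mathcal H}^2\lesssim\lambda+L^{d-2s}h$, which suffices because $2s>d$.

Fix $L$. Put $G=g+\psi/2$ and $U=\{i:G(x_i)\le1\}$. Then

$$-1\le G\le3,\qquad \mu(U)\lesssim h,\qquad \|u1_{U^c}\|_1\le W/250.$$

**Step 3: rounding to labels.** We find $v\in\{-1,0,1\}^n$, with $|v_i|=1$ on $U$, such that

$$\|v\|_K^2\le\lambda W/25,\qquad \langle v,\psi\rangle\ge0.9W,\qquad \|v1_{U^c}\|_1\le W/50.\tag{9}$$

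We use pivotal rounding [21]. Confine coordinate $i$ to $[-1,1]$ if $i\in U$. Otherwise confine it to $[0,1]$ if $u_i\ge0$, and to $[-1,0]$ if $u_i<0$. Split $\Omega$ into a constant number of cells on which $\|\Phi(x)-\Phi(x')\|_{\mathcal H}\le\omega$, where $\omega$ is a small constant. Group the samples by cell and by the value of $\chi$.

Start from $u$. While some group has two coordinates $i,j$ strictly inside their intervals, add a mean-zero random multiple of $\mathbf e_i-\mathbf e_j$. The multiple takes the two extreme feasible values, so each move fixes a coordinate. Call the final vector $v'$.

The increments are martingale differences and hence orthogonal. Since $1/n=C\lambda$,

$$\mathbb E\|v'-u\|_K^2\le\frac{\omega^2}{2n}\mathbb E\|v'-u\|^2\le\frac{\omega^2}{2n}\big(\mu(U)+\|u\|_1\big)\lesssim\omega^2\lambda h.$$

The same bound holds for $\chi(v'-u)$. Also, $\mathbb E\|v'1_{U^c}\|_1=\|u1_{U^c}\|_1$. By Markov's inequality, some outcome keeps all three quantities within four times their expectations.

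Round the remaining $O(1)$ coordinates to endpoints, obtaining $v$. This changes each norm by $O(1/n)=o(\sqrt{\lambda h})$. Since $\lambda=o(h)$,

$$|\langle v-u,\psi\rangle|\lesssim\|\chi(v-u)\|_K=o(h).$$

For small $\omega$, this proves (9). Set $y_i=-1$ where $v_i=-1$, and $y_i=1$ elsewhere.

**Step 4: every good solution is far from zero.** The feasible point $a=|v|$ has $ya=v$. Therefore

$$\mathcal D^*\ge\mu(U)-\|v\|_K^2/(2\lambda).$$

Checking $i\in U$, and the three values of $v_i$ outside $U$, gives

$$(1-yG)_+\le1_U-vG+3|v|1_{U^c}.$$

For every feasible $a$, Young's inequality now yields

$$\begin{aligned}\mathcal D(a)&\le\langle a,1-yg\rangle+\tfrac\lambda2\|g\|_{\mathcal H}^2\\&\le\mu(U)-\langle v,g\rangle-\tfrac12\langle v,\psi\rangle+3\|v1_{U^c}\|_1+\tfrac12\langle ya,\psi\rangle+\tfrac\lambda2\|g\|_{\mathcal H}^2.\end{aligned}$$

Subtract, and use (9) together with $|\langle v,g\rangle|\le\|v\|_K^2/(2\lambda)+\lambda\|g\|_{\mathcal H}^2/2$. This gives

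$$\mathcal D^*-\mathcal D(a)\ge W/3-\tfrac12\langle ya,\psi\rangle.\tag{10}$$

The classifier $e^{\gamma d}g_0$ is bounded and at least one on $\Omega$. Negative labels have mass $O(h)$, so weak duality gives $\mathcal D^*\lesssim h$. Choose the constant $\epsilon_0$ so that $\epsilon_0\mathcal D^*\le W/6$. By (10), every $a$ with relative error at most $\epsilon_0$ satisfies

$$h\lesssim\langle ya,\psi\rangle\lesssim\|\chi ya\|_K\le\sqrt k\,\|ya\|_{\bar K}.\tag{11}$$

**Step 5: PBM moves slowly.** Summing the inequalities $f(\alpha+\mathbf d_r)\le f(\alpha)$ gives $\nabla f(\alpha)^T\mathbf d\le-\frac12\mathbf d^T\bar Q\mathbf d$. By (8), each round decreases $f$ by at least $\frac12\sigma\beta_t\,\mathbf d^T\bar Q\mathbf d$. The total decrease is at most $|f^*|$. The triangle inequality and Cauchy–Schwarz therefore give

$$\alpha_T^T\bar Q\alpha_T\le\frac{2|f^*|}{\sigma}\sum_{t<T}\beta_t.$$

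By (11), the left side is $\gtrsim(nCh)^2/k$. Since $|f^*|=nC\mathcal D^*\lesssim nCh$, part (a) follows.

*Proof of (b).* We bound the diameter of the level set and then use the standard sublinear argument, as in [22]. Let $\alpha$ be feasible with $f(\alpha)\le0$. Then $\alpha^TQ\alpha\le2\cdot\mathbf 1^T\alpha$, and so $f^*\le f(\alpha/2)\le-\mathbf 1^T\alpha/4$. Also, $\alpha^T\alpha/C\le\mathbf 1^T\alpha$. Hence

$$\alpha^T\bar Q\alpha\le\theta_1(y\alpha)^TA(y\alpha)\le12\theta_1|f^*|.$$

This applies to $\alpha^*$ and to every iterate.

Let $\varepsilon_t=f(\alpha_t)-f^*\le|f^*|$. Test the local subproblems on the blocks of $\rho(\alpha^*-\alpha_t)$. Their optimal decreases sum to at least

$$\max_{0\le\rho\le1}\big(\rho\varepsilon_t-24\rho^2\theta_1|f^*|\big)=\frac{\varepsilon_t^2}{96\theta_1|f^*|}.$$

Convexity gives $f(\alpha_t+\mathbf d/k)\le\frac1k\sum_rf(\alpha_t+\mathbf d_r)$. With Jensen's inequality,

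$$\mathbb E\varepsilon_{t+1}\le\mathbb E\varepsilon_t-\frac{(1-\eta)(\mathbb E\varepsilon_t)^2}{96k\theta_1|f^*|}.$$

Thus $\mathbb E\varepsilon_T\le96k\theta_1|f^*|/((1-\eta)T)$. Theorem 1(b) completes the proof. ∎

## 6 Conclusion

We have determined what a fixed balanced partition can do for PBM on data that fill a cube. For a fixed number of workers, k-means gives the best condition number up to constants. Its gain is polynomial for Matérn kernels and less than logarithmic for the Gaussian kernel.

The results are asymptotic, with dimension and bandwidth fixed, and they exclude separated clusters. They therefore do not conflict with the speedups measured in [1]. The condition number bounds are not iteration lower bounds for conjugate gradients, and they do not cover overlapping or changing blocks. The SVM lower bound uses labels that depend on the partition. For the uncapped optimal step in [1], it bounds the sum of the steps rather than the number of rounds.

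## References

1. C.-J. Hsieh, S. Si, I. S. Dhillon. Communication-efficient parallel block minimization for kernel machines. arXiv:1608.02010, 2016.
2. M. Jaggi et al. Communication-efficient distributed dual coordinate ascent. NIPS, 2014.
3. C. Ma et al. Adding vs. averaging in distributed primal-dual optimization. ICML, 2015.
4. C.-P. Lee, K.-W. Chang. Distributed block-diagonal approximation methods for regularized empirical risk minimization. *Machine Learning*, 2020.
5. Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NIPS, 2015.
6. S. Tu et al. Breaking locality accelerates block Gauss-Seidel. ICML, 2017.
7. C. Mendler-Dünner, A. Lucchi. Randomized block-diagonal preconditioning for parallel learning. ICML, 2020.
8. S. Eisenstat, J. Lewis, M. Schultz. Optimal block diagonal scaling of block 2-cyclic matrices. *Linear Algebra Appl.*, 1982.
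9. J. Demmel. Nearly optimal block-Jacobi preconditioning. *SIAM J. Matrix Anal. Appl.*, 2023.
10. A. Toselli, O. Widlund. *Domain Decomposition Methods: Algorithms and Theory*. Springer, 2005.
11. C. Chen, G. Biros. Overlapping domain decomposition preconditioner for integral equations. arXiv:2108.12574, 2021.
12. K. Cutajar, M. Osborne, J. Cunningham, M. Filippone. Preconditioning kernel matrices. ICML, 2016.
13. G. Vitale et al. BLOKS: Scaling kernel solvers with sketched block preconditioning. arXiv:2610.13382, 2026.
14. V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.
15. H. Wendland. *Scattered Data Approximation*. Cambridge, 2005.
16. I. Steinwart, D. Hush, C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inf. Theory*, 2006.
17. M. Jerrum, A. Sinclair. Approximating the permanent. *SIAM J. Comput.*, 1989.
18. H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Statist. Math.*, 1959.
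19. Y. Meyer. *Wavelets and Operators*. Cambridge, 1992.
20. Yu. Brudnyi, M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.*, 1973.
21. J.-C. Deville, Y. Tillé. Unequal probability sampling without replacement through a splitting method. *Biometrika*, 1998.
22. Yu. Nesterov. Gradient methods for minimizing composite functions. *Math. Program.*, 2013.
23. H. Mhaskar, F. Narcowich, J. Ward. Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature. *Math. Comp.*, 2001.

## Appendix: Proof of Lemma 2

Fix a smooth even function $\varphi$, equal to one on $[-1,1]$ and supported in $[-2,2]$. On the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, define

$$\Psi_N(\vartheta)=(2\pi)^{-d}\sum_{\xi\in\mathbb Z^d}\Big(\prod_l\varphi(\xi_l/N)\Big)e^{i\xi\cdot\vartheta}.$$

Convolution with $\Psi_N$ reproduces trigonometric polynomials of degree at most $N$ in each variable. Poisson summation gives, for every fixed $M$,

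$$|\Psi_N(\vartheta)|+N^{-1}|\nabla\Psi_N(\vartheta)|\lesssim N^d(1+N|\vartheta|)^{-M},\tag{12}$$

where $|\vartheta|$ is the torus distance to zero.

### A.1 Proof of part (a)

Let $N=\lceil2/h\rceil$. Map $\Omega$ to $[0,\pi]^d$ coordinatewise. Use $\vartheta(x)=\pi(x+1)/2$ for the Matérn kernel and $\vartheta(x)=\arccos x$ for the Gaussian kernel. Write $\vartheta_j=\vartheta(x_j)$.

**Quadrature.** We follow the duality argument of [23]. Split $[0,\pi]^d$ into equal cells of side between $c/(2N)$ and $c/N$. By (S1), every cell contains a sample. In the Gaussian case this holds because the preimage of a cell is a box of volume $\gtrsim N^{-2d}$. Let $w_j^0$ be the volume of the cell containing $\vartheta_j$, divided by its number of samples.

Let $p$ be a cosine polynomial of degree at most $3N$ in each variable. From $\nabla p=p*\nabla\Psi_{3N}$ and (12),

$$\sum_q\operatorname{vol}(q)\operatorname{osc}_qp\lesssim c\int_{[0,\pi]^d}|p|.$$

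Choose $c$ so that the left side is at most $\frac14\int|p|$. Then

$$\Big|\int p-\sum_jw_j^0p(\vartheta_j)\Big|\le\frac14\int|p|\le\frac13\sum_jw_j^0|p(\vartheta_j)|.$$

By Hahn–Banach, the error functional equals $\sum_jw_j^0\delta_jp(\vartheta_j)$ for some $|\delta_j|\le1/3$. So the weights $w_j=(1+\delta_j)w_j^0$ integrate all these polynomials exactly.

**Definition and decay.** Set

$$P_j(x)=nw_j\sum_{\varsigma\in\{\pm1\}^d}\Psi_N(\vartheta(x)-\varsigma\vartheta_j).$$

Exactness shows that $\Pi$ reproduces cosine polynomials in $\vartheta$ of degree at most $N$ in each variable.

The torus distance from $\vartheta(x)$ to $\varsigma\vartheta_j$ is at least $|\vartheta(x)-\vartheta_j|\ge|x-x_j|$. The derivative of $\vartheta$ is bounded on $\Omega'$.

In the Matérn case, $nw_j\lesssim1$ for all $j$. In the Gaussian case, the same holds for samples in a fixed neighborhood of $\Omega'$. The other samples have $nw_j\lesssim N^d$ and $|x-x_j|\gtrsim1$, so increasing $M$ in (12) absorbs the extra factor. This proves the decay estimate.

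**Reproduction for the Gaussian kernel.** The operator $\Pi$ reproduces $\mathcal P_N$ and is bounded in the supremum norm. By (G1),

$$\sup_{\Omega'}|g-\Pi g|^2\le\lambda^{2-o(1)}\|g\|_{\mathcal H}^2.$$

**Reproduction for the Matérn kernel.** Let $\|g\|_{\mathcal H}=1$. Take a smooth cutoff $\zeta$, supported in the interior of $\Omega$ and equal to one near $\Omega'$. By the decay estimate, $\Pi((1-\zeta)g)=O(h^s)$ on $\Omega'$.

In the variable $\vartheta$, the even periodic extension of $\zeta g$ has bounded $H^s$ norm. Subtract its Fourier partial sum of degree $N$ in each variable, and call the remainder $e$. Then $\|e\|_{L^2}\lesssim h^s$ and $\|e\|_{H^s}\lesssim1$. Fact (S1) and the scaled Sobolev inequality on each cell give

$$\|e\|^2\lesssim\sum_qh^d\sup_q|e|^2\lesssim\|e\|_{L^2}^2+h^{2s}\|e\|_{H^s}^2\lesssim\lambda.$$

On $\Omega'$, we have $g-\Pi g=e-\Pi e-\Pi((1-\zeta)g)$. Since $\Pi$ is bounded in $L^2(\mu)$, part (a) follows.

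### A.2 Proof of part (b)

Let $N=\lfloor1/(5dh)\rfloor$. Define

$$p(2\cos\vartheta)=\int_{\mathbb T^d}\Psi_N(\vartheta')\,(F/g_0)\big(2\cos(\vartheta-\vartheta')\big)\,d\vartheta',\qquad JF=g_0p.$$

The integral is a trigonometric polynomial that is even in each variable. Hence $p$ is an algebraic polynomial of total degree at most $2dN\le0.4/h$. By (12), $\sup_\Omega|p|\lesssim\sup|F|$. So (G2) gives

$$\|JF\|_{\mathcal H}^2\le\lambda^{-0.4-o(1)}\sup|F|^2\le\lambda^{-1/2}\sup|F|^2.$$

For the error bound, write $x=2\cos\vartheta$ and subtract $(F/g_0)(x)$ inside the integral, using $\int\Psi_N=1$. The point $x'=2\cos(\vartheta-\vartheta')$ satisfies $|x-x'|\le2|\vartheta'|$. By (12),

$$\int_{\mathbb T^d}|\Psi_N(\vartheta')|\,(1+2|\vartheta'|/h)^M\,d\vartheta'\lesssim1,$$

which proves the stated estimate. ∎
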